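\documentclass[11pt]{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{fullpage}
\usepackage{mdframed}
\usepackage{lmodern}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\eps}{\epsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Et}{\widetilde{\mathbb{E}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{A Short Proof for Approximate Nearest Neighbor Search in $\ell_p$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nguyen (2013) used locality sensitive hashing (LSH) to solve $c$-approximate nearest neighbor search on $n$ points of $\ell_p^d$, $1<p<2$, with query time $O(dn^\rho)$ and space $O(dn+n^{1+\rho})$, where $\rho=O((\ln c)^2/c^p)$. We give a short proof of this theorem with $\rho=O(1/c^p)$. The hash function compares products of random cosines with random thresholds, and its analysis consists of one exact expectation and the Cauchy--Schwarz inequality. One more paragraph recovers the optimal LSH exponent $1/c^p+o(1)$, which was known through reductions to Euclidean space.
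\end{abstract}

\section{Introduction}
In $c$-approximate nearest neighbor search, we store $n$ points of $\R^d$ and must answer a query $q$ with a stored point whose distance from $q$ is at most $c$ times the smallest possible. Locality sensitive hashing (LSH)~\cite{IM98,HIM12} does this with query time about $dn^\rho$ and space about $dn+n^{1+\rho}$, where $\rho$ measures the quality of a random partition of $\R^d$. For $\ell_p$ with $1\le p\le 2$, Datar et al.~\cite{DIIM04} obtained the exponent $1/c$. Andoni and Indyk~\cite{AI06} reached $1/c^2+o(1)$ for $p=2$, and O'Donnell, Wu and Zhou~\cite{OWZ11} showed that $1/c^p-o(1)$ is necessary unless the collision probabilities are exponentially small in $d$. For $1<p<2$, Nguyen~\cite{Ngu13} proved $\rho=O((\ln c)^2/c^p)$ as $c\to\infty$, and remarked that other parameters give $O((\ln c/c)^p)$. That proof combines density estimates and a concentration bound for stable variables, a covering by lattices of balls, and volume estimates based on uniform smoothness and convexity.

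The exponent $1/c^p+o(1)$ has since been obtained in two ways. One is to reduce $\ell_p$ to $\ell_2$~\cite[Section 5.5]{Ngu14} and apply~\cite{AI06}. The other, due to Christiani~\cite{Chr17}, is the simplest earlier route we know and the closest to ours. It maps the points to a sphere by random Fourier features~\cite{RR07} with $p$-stable frequencies, and then applies Gaussian filters, whose analysis was recently streamlined in~\cite{BCG26}. Each route has two stages. It first controls the error of an embedding, and then analyzes a Euclidean scheme by estimating volumes of caps or tails of correlated Gaussians.

In this paper we hash $\ell_p$ directly and need neither stage. The proof has no concentration inequality and no volume or tail estimate, and all it uses about stable distributions is their definition. It gives a family with $\rho\le 8/c^p$ and evaluation time $d2^{O(c^p)}$, compared with $dc^{O((c\ln c)^p)}$ in~\cite{Ngu13}. With other parameters the same family has $\rho=1/c^p+o(1)$.

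The exponent is thus not new, and neither are the separate ingredients. Sinusoids of stable projections appear in~\cite{BG16,Chr17}. Assigning a point to the first random threshold that it passes is correlated sampling~\cite{Bro97,KT02,Cha02}. The inequalities~\eqref{eq:cs} below are a form of the classical comparison between total variation distance and Hellinger affinity; see~\cite{SL14} for a version concerning MinHash. Applying that comparison to products is an idea from work on parallel repetition~\cite{Raz08,BHH08}. In particular, Kindler, O'Donnell, Rao and Wigderson~\cite{KORW08} build their foams from thresholded, randomly shifted products of squared sines. Our contribution is the observation that, when such a product is given stable frequencies, its affinity is an explicit function of the $\ell_p$ distance, and this alone determines a good LSH.

\section{Preliminaries}
Throughout, $1\le p\le 2$. We recall the standard notion of sensitivity.
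\begin{definition}[\cite{IM98,HIM12}]
A random function $h$ on $\R^d$ is $(r,cr,p_1,p_2)$-sensitive if, for all $x,y\in\R^d$,
\begin{itemize}
\item $\|x-y\|_p\le r$ implies $\Pr[h(x)=h(y)]\ge p_1$, and
\item $\|x-y\|_p\ge cr$ implies $\Pr[h(x)=h(y)]\le p_2$.
\end{itemize}
Its exponent is $\rho=\ln(1/p_1)/\ln(1/p_2)$.
\end{definition}
It suffices to treat $r=1$, since $x\mapsto h(x/r)$ then handles the radius $r$. Like~\cite{Ngu13}, we pass from hash functions to a data structure by the following general reduction, which holds for every norm computable in time $O(d)$.

\begin{theorem}[\cite{IM98,HIM12}]\label{thm:him}
Fix $c>c_0>1$ and $0<p_2<p_1<1$, and fix $\rho$ with $\ln(1/p_1)/\ln(1/p_2)<\rho<1$. Suppose that for every $d$ there is a $(1,c_0,p_1,p_2)$-sensitive function on $\R^d$ that takes $O(d)$ words to store and $O(d)$ time to evaluate. Then there is a data structure for $c$-approximate nearest neighbor search with query time $O(dn^\rho)$ and space $O(dn+n^{1+\rho})$ that answers each query correctly with probability at least $2/3$.
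\end{theorem}
The slack in $c$ and $\rho$ pays for the search over radii and for logarithmic factors. The points and the hash functions are stored once and shared by all radii.

The standard $p$-stable distribution is the distribution on $\R$ with characteristic function $e^{-|s|^p}$; see~\cite{CMS76} for how to sample it. If $a\in\R^d$ has independent standard $p$-stable coordinates, then multiplying their characteristic functions gives
\begin{equation}\label{eq:stable}
\E\cos\ip{a}{z}=e^{-\|z\|_p^p}\qquad\text{for all } z\in\R^d.
\end{equation}

\section{The Hash Function}
There are two parameters, a width $w>0$ and an integer $t\ge1$. Put $\mu=(3/8)^t$ and $U=\lceil t/\mu\rceil$. A \emph{wave} is the random function
\[
g(x)=\frac{1+\cos(\ip{a}{x}/w+b)}{2}\in[0,1],
\]
where $a$ is as in~\eqref{eq:stable} and the phase $b$ is independent and uniform in $[0,2\pi)$. We multiply $t$ waves and cut the square of the product at a random height to obtain a \emph{cell}. A point is hashed to the first cell that contains it, as described in Figure~\ref{fig:alg}.

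\begin{figure}[ht]
\begin{mdframed}[linewidth=1pt]
\paragraph{Sampling $h$}
\begin{enumerate}
\item To sample a cell, draw independent waves $g_1,\dots,g_t$ and an independent uniform $\tau\in[0,1]$. Set
\[
F(x)=g_1(x)\cdots g_t(x),\qquad C=\{x\in\R^d: F(x)^2\ge\tau\}.
\]
\item Sample $U$ independent cells $C_1,\dots,C_U$, each with its own waves and threshold.
\end{enumerate}
\paragraph{Evaluating $h$ at $x\in\R^d$}
\begin{enumerate}
\item Test whether $x\in C_u$ for $u=1,\dots,U$, and return the first $u$ that succeeds.
\item If every test fails, return $0$.
\end{enumerate}
\end{mdframed}
\caption{\label{fig:alg}The hash function with parameters $w$ and $t$.}
\end{figure}

\section{Analysis}
The function $h$ consists of $tU$ waves and $U$ thresholds, so its size and its evaluation time are $O(dtU)=d2^{O(t)}$. Here a cosine counts as one operation; Remark~\ref{rem:cos} removes this convention.

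We begin with the correlation of $F$ at two points. It is given by the decreasing function
\[
K(s)=\left(\frac{2+e^{-(s/w)^p}}{3}\right)^{t},\qquad s\ge0.
\]

\begin{lemma}\label{lem:corr}
For all $x,y\in\R^d$ we have $\E[F(x)F(y)]=\mu K(\|x-y\|_p)$. In particular, $\E[F(x)^2]=\mu$.
\end{lemma}
\begin{proof}
Let $s=\|x-y\|_p$. Average first over $b$, and then over $a$ using~\eqref{eq:stable}:
\begin{equation}\label{eq:wave}
\E[g(x)g(y)]=\frac14+\frac18\,\E\cos\frac{\ip{a}{x-y}}{w}=\frac38\cdot\frac{2+e^{-(s/w)^p}}{3}.
\end{equation}
The $t$ waves are independent, so $\E[F(x)F(y)]$ is the $t$th power of this number.
\end{proof}

The correlation controls the collision probability from both sides.

\begin{lemma}\label{lem:coll}
Let $x,y\in\R^d$ and $K=K(\|x-y\|_p)$. Then $K^2/4\le\Pr[h(x)=h(y)]\le 2K$.
\end{lemma}
\begin{proof}
Let $m$ and $M$ be the smaller and the larger of $F(x)$ and $F(y)$. A cell contains both points with probability $\alpha=\E[m^2]$, and at least one of them with probability $\beta=\E[M^2]$. Lemma~\ref{lem:corr} gives $\mu\le\beta\le2\mu$ and $\E[mM]=\mu K$. By $0\le m\le M$ and Cauchy--Schwarz,
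\begin{equation}\label{eq:cs}
\alpha\le\mu K\le\sqrt{\alpha\beta}.
\end{equation}
Hence $\alpha/\beta\le K$ and $\alpha/\beta=\alpha\beta/\beta^2\ge K^2/4$.

With probability $\delta=(1-\beta)^U\le e^{-t}\le(2/3)^t\le K$, no cell contains either point, and both are hashed to $0$. Otherwise they collide exactly when the first cell that contains one of them contains both, which has conditional probability $\alpha/\beta$. Therefore
\begin{equation}\label{eq:coll}
\frac{\alpha}{\beta}\le\Pr[h(x)=h(y)]=\delta+(1-\delta)\frac{\alpha}{\beta}\le 2K,
\end{equation}
and the lemma follows.
\end{proof}

It remains to choose the parameters.

\begin{theorem}\label{thm:main}
Let $1\le p\le2$ and $c>1$. For $w=c$ and $t=\lceil10c^p\rceil$, the function $h$ is $(1,c,e^{-t/c^p},e^{-t/8})$-sensitive. It thus has exponent $8/c^p$, near collision probability $p_1\ge e^{-11}$, and evaluation time $d2^{O(c^p)}$. Consequently, for fixed $c$, the $c$-approximate nearest neighbor problem in $\ell_p^d$ can be solved with query time $O(dn^\rho)$ and space $O(dn+n^{1+\rho})$, where $\rho=9/c^p$.
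\end{theorem}
\begin{proof}
The AM--GM inequality gives $(1+1+e^{-z})/3\ge e^{-z/3}$, so $K(1)\ge e^{-t/(3c^p)}$. Also $K(c)=((2+e^{-1})/3)^t\le(4/5)^t\le e^{-t/5}$. By Lemma~\ref{lem:coll} and $t\ge10c^p\ge10$,
\begin{align*}
\|x-y\|_p\le1&\quad\Longrightarrow\quad\Pr[h(x)=h(y)]\ge\tfrac14e^{-2t/(3c^p)}\ge e^{-t/c^p},\\
\|x-y\|_p\ge c&\quad\Longrightarrow\quad\Pr[h(x)=h(y)]\le2e^{-t/5}\le e^{-t/8}.
\end{align*}
For the last assertion, a linear scan suffices if $9/c^p\ge1$. Otherwise choose $c_0\in(1,c)$ with $8/c_0^p<9/c^p$, and apply Theorem~\ref{thm:him} to the hash function built for $c_0$.
\end{proof}

This proves the theorem of~\cite{Ngu13}, including the sharper bound remarked there. To obtain the optimal leading constant as well, we remove the square from the lower bound of Lemma~\ref{lem:coll}. The tool is the usual change of measure from large deviation lower bounds.

\begin{lemma}\label{lem:sharp}
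In the setting of Lemma~\ref{lem:coll}, $\Pr[h(x)=h(y)]\ge\frac12e^{-2\sqrt t}K$.
\end{lemma}
\begin{proof}
Let $\Et$ denote expectation after reweighting by the probability density $F(x)F(y)/(\mu K)$. This density is the product of the factors $g_i(x)g_i(y)/\kappa$, where $\kappa\ge1/4$ is the number in~\eqref{eq:wave}. Under the new measure the waves are therefore still independent, and $Z_i=\ln(g_i(x)/g_i(y))$ is finite almost surely. Waves are bounded by $1$, so $g_i(x)g_i(y)\le e^{-|Z_i|}$, and
\[
\Et[Z_i^2]\le\kappa^{-1}\max_{z\ge0}z^2e^{-z}\le4.
\]
The substitution $b\mapsto-b-\ip{a}{x+y}/w \pmod{2\pi}$ preserves the distribution of a wave and exchanges $g(x)$ with $g(y)$. Hence $\Et[Z_i]=0$, and $S=\sum_iZ_i$ satisfies $\Et|S|\le(\Et[S^2])^{1/2}\le2\sqrt t$. Since $m^2=F(x)F(y)e^{-|S|}$ whenever $m>0$, Jensen's inequality gives
\[
\alpha=\mu K\,\Et[e^{-|S|}]\ge\mu Ke^{-2\sqrt t}.
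\]
Divide by $\beta\le2\mu$ and use~\eqref{eq:coll}.
\end{proof}

\begin{corollary}\label{cor:sharp}
Fix $c>1$. For $w^p=t^{1/4}$ and $t\to\infty$, the function $h$ has exponent $1/c^p+O_c(t^{-1/4})$. The time and space bounds of Theorem~\ref{thm:main} therefore hold with $\rho=1/c^p+\eps$ for every fixed $\eps>0$.
\end{corollary}
\begin{proof}
By Lemmas~\ref{lem:coll} and~\ref{lem:sharp} we may take $p_1=\frac12e^{-2\sqrt t}K(1)$ and $p_2=2K(c)$. Since $-\ln((2+e^{-z})/3)=z/3+O(z^2)$,
\[
\ln(1/p_1)=t^{3/4}/3+O(\sqrt t),\qquad\ln(1/p_2)=c^pt^{3/4}/3+O_c(\sqrt t).
\]
This gives the exponent. Now apply Theorem~\ref{thm:him} with $c_0$ close to $c$ and $t$ a large constant.
\end{proof}

\begin{remark}\label{rem:cos}
Arithmetic and the floor function, as used in~\cite{Ngu13}, suffice to evaluate $h$. Given the inner products, reduction modulo $2\pi$ and a Taylor polynomial compute $F(x)^2$ to within $\eta$ in time polynomial in $t$ and $\ln(1/\eta)$. As $\tau$ is uniform, this alters a membership test with probability at most $2\eta$, and a collision probability by at most $4U\eta$. A suitable $\eta=2^{-\Theta(t)}$ makes the change smaller than $\min(p_1,p_2)/100$, which the estimates in Theorem~\ref{thm:main} and Corollary~\ref{cor:sharp} absorb.
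\end{remark}

\section{Discussion}
The norm enters the analysis only through~\eqref{eq:stable}. The bounds on collision probabilities therefore hold unchanged for $0<p<1$. More generally, Lemmas~\ref{lem:corr}, \ref{lem:coll} and~\ref{lem:sharp} hold for any distribution of $a$, with $e^{-(\|x-y\|_p/w)^p}$ replaced by $\E\cos(\ip{a}{x-y}/w)$. The argument does not reach $p>2$, where $e^{-|s|^p}$ is not a characteristic function. It also concerns only hash functions chosen independently of the database; smaller exponents are possible when they may depend on it~\cite{AR15}.

\end{document}
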